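# Conjugate Moment Potentials Are Exponentially Hard to Learn near Narrow Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

Vesseron, Béthune and Cuturi represent a distribution as $\rho=\nabla w^*\sharp\, e^{-w}$ with $w$ convex, and propose to learn $w$ from samples. We determine how well any method can do this near the Gaussian $\mathcal N(0,\sigma^2I_d)$. We consider densities whose log-density is uniformly close to the Gaussian one at second order. Each has exactly one potential $w$ that is $C^2$ and strongly convex with bounded Hessian.

There is a threshold at $\sigma=1$. For $\sigma>1$, the factor $e^{-w}$ can be estimated from $n$ samples at a polynomial rate. For $\sigma<1$, the minimax error in total variation is $(\log n)^{-\gamma/2}$, up to an error in the exponent that vanishes as the neighborhood shrinks. In dimension $d\ge2$, $\gamma$ is the positive root of $\sigma^{-2\gamma/3}=\gamma+2$. In dimension one it is strictly larger, and comes from a complex root of $\sigma^{-2z/3}=-(z+2)$. The obstruction is that the bulk of $e^{-w}$ depends on tails of $\rho$ that the sample does not reach.

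## 1 Introduction

A generative model usually consists of a fixed noise distribution and a learned map. Vesseron, Béthune and Cuturi (2025) derive both from one convex function $w$: the noise is $e^{-w}$ and the map is $\nabla w^*$. They prove that such a *conjugate moment potential* exists for absolutely continuous measures on compact convex sets, compute it for Gaussians, and give an algorithm that fits it to samples. They do not give a convergence rate.

**What one might expect.** Related objects can be learned at polynomial rates. This is true of smooth optimal transport maps (Hütter and Rigollet, 2021). The classical factorization $\rho=\nabla u\,\sharp\,e^{-u}$ is also Hölder stable (Bonnet and Rubinstein, 2026; see also Machado and Ramos, 2025, and Delalande and Farinelli, 2025, for a regularized version). The conjugate factorization was designed to behave better than the classical one, notably for peaked distributions. We show that for peaked distributions it is exponentially harder to estimate. We know of no earlier stability estimate or statistical lower bound for it.

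**Our Contributions.** All results concern *regular* potentials, meaning $C^2$ potentials whose Hessian is bounded above and away from zero.

- In §3.1 we give an explicit one-dimensional example. For $\sigma\le1/8$, of order $\exp(\sigma^{-4/3}/32)$ samples are needed just to find the standard deviation of $e^{-w}$ within 5%.
- In §3.2 we bound the modulus of continuity of $\rho\mapsto e^{-w}$ in small neighborhoods of $\mathcal N(0,\sigma^2I_d)$. It is Hölder for $\sigma>1$. For $\sigma<1$ it is logarithmic, and our upper and lower exponents agree as the neighborhood shrinks.
- In §4 we deduce the corresponding minimax bounds. For example, when $d\geq2$ the limiting rate is $(\log n)^{-1}$ for $\sigma^2=1/8$ and $(\log n)^{-1/2}$ for $\sigma^2=1/27$.

The lower bounds concern recovery of the factorization. They do not prevent an inaccurate potential from generating accurate samples.

## 2 Background

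**Optimal Transport.** Given two probability densities with finite second moments, there is an almost everywhere unique gradient of a convex function that pushes the first onto the second (Brenier, 1991). We use two theorems of Caffarelli.

- *Contraction* (Caffarelli, 2000). If $D^2V\preceq\beta I$ and $D^2W\succeq\kappa I$ on $\mathbb R^d$ with $\kappa>0$, the Brenier map from $e^{-V}$ to $e^{-W}$ is $\sqrt{\beta/\kappa}$-Lipschitz.
- *Interior regularity* (Caffarelli, 1990). A strictly convex Alexandrov solution of $\det D^2w=g$, with $g$ positive and locally Hölder, is $C^2$.

**Moment Measures.** Every centered probability measure not supported on a hyperplane has the form $\nabla u\,\sharp\,e^{-u}$, where $u$ is convex, essentially continuous, and unique up to translation (Cordero-Erausquin and Klartag, 2015; Santambrogio, 2016). Bonnet and Rubinstein (2026, Theorem 1.3) show that a small centered perturbation of size $t$ in $W_1$ changes $e^{-u}$ by $O(\sqrt{t\log(1/t)})$ in $L^1$, modulo translation.

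**Conjugate Moment Measures.** A *regular potential* of $\rho$ is a function $w\in C^2(\mathbb R^d)$ such that $cI\preceq D^2w\preceq CI$ for some $c,C>0$, $\int e^{-w}=1$, and $\nabla w\,\sharp\,\rho=e^{-w}$. The last condition is equivalent to $\rho=\nabla w^*\sharp\,e^{-w}$. We call $e^{-w}$ the *Gibbs factor*. For $\rho=e^{-V}$, a change of variables turns this condition into

$$\mathcal E_w:=w\circ\nabla w-\log\det D^2w=V. \tag{1}$$

For $\mathcal N(0,A^{-3})$, Vesseron et al. found the potential $\frac12x\cdot Ax+\text{const}$. Throughout, we write

$$a=\sigma^{-2/3},$$

so that $\sigma<1$ corresponds to $a>1$. For $0<\delta\le a^3/2$, define

$$\begin{aligned}
\mathcal P_\delta&=\{\text{probability densities }e^{-V}:\ V\in C^2,\ |\nabla V(0)|\le\delta,\ \sup\|D^2V-a^3I\|\le\delta\},\\
\mathcal W_\delta&=\{w\in C^2:\ |\nabla w(0)|\le\delta,\ \sup\|D^2w-aI\|\le\delta\}.
\end{aligned}$$

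**Lemma 1.** *Let $\rho=e^{-V}$ with $V\in C^{1,1}$ and $0\prec\alpha I\preceq D^2V\preceq\beta I$. Then $\rho$ has a regular potential, which can be chosen even if $\rho$ is even. Every regular potential satisfies*

$$(\alpha^2/\beta)^{1/3}I\preceq D^2w\preceq(\beta^2/\alpha)^{1/3}I.$$

*If $\rho\in\mathcal P_\delta$ and $\delta$ is small, every regular potential lies in $\mathcal W_{C\delta}$, with $C=C(\sigma,d)$.*

The proof is in Appendix A.

**Notation.** We set $\langle x\rangle=(1+|x|^2)^{1/2}$ and $[h]_\phi=\sup|h|/\phi$, and write $[h]_k$ when $\phi=\langle x\rangle^k$. Constants $c,C$ may change from line to line. They never depend on the sample size $n$ or on the radius $R$ used below. In expressions $C\delta$ and $O(\delta)$, they do not depend on $\delta$.

## 3 From the Tails of the Data to the Bulk of the Gibbs Factor

### 3.1 Limitations for Peaked Distributions

When $\sigma$ is small, the data live at scale $\sigma$ and the Gibbs factor at the much larger scale $\sigma^{1/3}$. At that scale, $w$ is the transport potential of a part of $\rho$ with almost no mass. Changing that part changes the Gibbs factor.

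**Proposition 1.** *Let $d=1$, $\sigma\le1/8$ and $r=\sigma^{1/3}/4$. Let $\rho_0=\mathcal N(0,\sigma^2)$ and*

$$\rho_1(x)\propto\exp\Big(-\frac{x^2+63(|x|-r)_+^2}{2\sigma^2}\Big).$$

*Then $\mathrm{TV}(\rho_0,\rho_1)\le\exp(-\sigma^{-4/3}/32)$. The Gibbs factor of $\rho_0$ has standard deviation $\sigma^{1/3}$. That of any even regular potential of $\rho_1$ has standard deviation less than $0.9\,\sigma^{1/3}$.*

*Proof.* Since $\rho_1\ge\rho_0$ on $[-r,r]$, the total variation is at most $\rho_0(|x|>r)\le e^{-r^2/2\sigma^2}$.

Let $w$ be an even regular potential of $\rho_1$. Lemma 1 gives $a/4\le w''\le16a$. Subtracting (1) at $0$ from (1) at $x$ yields

$$8a\,w'(x)^2\ge w(w'(x))-w(0)\ge32a^3(|x|-r)_+^2-\log64.$$

Hence $|w'(x)|\ge2a(|x|-r)-0.73\,a^{-1/2}\ge2a|x|-0.6825\sqrt a$, because $a\ge4$.

Let $Y\sim e^{-w}$ and $s=(a\,\mathbb EY^2)^{1/2}$. Integration by parts gives $1=\mathbb E[Yw'(Y)]\ge2s^2-0.6825\,s$, which forces $s<0.9$. ∎

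Consequently, with $n\le\frac13\exp(\sigma^{-4/3}/32)$ samples, any estimator of this standard deviation errs by at least $0.05\,\sigma^{1/3}$ with probability at least $1/3$ under one of the two laws.

### 3.2 The Modulus of Continuity

We now quantify this effect for arbitrarily small and distant perturbations. Proposition 2 below implies that there is $\delta_*=\delta_*(\sigma,d)>0$ such that each $\rho\in\mathcal P_{\delta_*}$ has exactly one regular potential $w_\rho$. We always take $\delta\le\delta_*$ and write $\nu_\rho=e^{-w_\rho}$.

For $\sigma<1$, define

$$\gamma_d=\begin{cases}\min\{\operatorname{Re}z:\ z\in\mathbb C,\ \operatorname{Re}z>0,\ a^z+z+2=0\},&d=1,\\[2pt] \text{the positive root of }a^\gamma=\gamma+2,&d\ge2.\end{cases}$$

Appendix B.2 shows that the minimum exists and that $\gamma_1>\gamma_2$. The exponent $\gamma_2$ tends to $\infty$ as $\sigma\uparrow1$ and is asymptotic to $\log2/\log a$ as $\sigma\downarrow0$.

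**Theorem 1 (Instability).** *Let $\sigma<1$, $d\ge1$, $0<\delta\le\delta_*$ and $\eta>0$. There is a Gaussian $\rho_0\in\mathcal P_\delta$ and, for every large $R$, a smooth $\rho_R\in\mathcal P_\delta$ proportional to $\rho_0$ on $\{|x|\le cR\}$, such that*

$$\mathrm{TV}(\rho_0,\rho_R)+\|\rho_0-\rho_R\|_\infty\le Ce^{-cR^2},\qquad \mathrm{TV}(\nu_{\rho_0},\nu_{\rho_R})\ge cR^{-\gamma_d-\eta}.$$

The proof is in Appendix C. The next theorem shows that the exponent cannot be improved and that the instability disappears above unit variance.

**Theorem 2 (Stability).** *Let $\sigma\ne1$, $d\ge1$ and $\eta\in(0,1)$. There is $\delta_0=\delta_0(\sigma,d,\eta)>0$ such that, for $\rho,\rho'\in\mathcal P_{\delta_0}$ with $t=\|\rho-\rho'\|_\infty\in(0,\frac12]$,*

$$\mathrm{TV}(\nu_\rho,\nu_{\rho'})\le\begin{cases}C\,(\log(1/t))^{-\gamma_d/2+\eta},&\sigma<1,\\ C\,t^{1-\eta},&\sigma>1.\end{cases}$$

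### 3.3 The Linearized Monge–Ampère Equation

Let $w,\tilde w\in\mathcal W_\delta$, $h=w-\tilde w$ and $w_t=\tilde w+th$. Then $\mathcal E_w-\mathcal E_{\tilde w}=\mathcal Lh$ exactly, where

$$\mathcal Lh=-\operatorname{tr}(MD^2h)+b\cdot\nabla h+h\circ T, \tag{2}$$

$$M=\int_0^1(D^2w_t)^{-1}dt,\qquad b=\int_0^1\nabla\tilde w(\nabla w_t)\,dt,\qquad T=\nabla w.$$

For small $\delta$, the coefficients satisfy

$$\|M-a^{-1}I\|\le C\delta,\qquad|b-a^2x|+|T-ax|\le C\delta\langle x\rangle. \tag{3}$$

So $\mathcal L$ is a perturbation of

$$\mathcal L_*h=-a^{-1}\Delta h+a^2x\cdot\nabla h+h(ax).$$

Without the Laplacian, $\mathcal L_*h=0$ is an equation with a rescaled argument, akin to those studied by Kato and McLeod (1971). It sends $|x|^s$ to $(a^s+a^2s)|x|^s$, which explains $\gamma_1$. When $a>1$, the equation at $x$ involves the more distant point $ax$, so perturbations travel inward from the tails.

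For $d\ge2$, an arbitrarily small anisotropy allows oscillating solutions for which the term $h(ax)$ changes sign. This explains $\gamma_2$. The effect resembles the sensitivity of difference equations to their delays (Avellar and Hale, 1980).

Call a weight *admissible* if it has one of two forms:

- $\langle x\rangle^k$, with $k>0$ and $a^k<a^2k$;
- $e^{\theta|x|^2/2}$, with $a<1$ and $0<\theta<a^3$.

For $a>1$, convexity of $k\mapsto a^k-a^2k$ shows that every $k\in[1,2+\gamma_2)$ gives an admissible weight. For $a\le1$, every $k\ge2$ does.

**Proposition 2.** *Assume one of the following:*

*(a) $\phi$ is admissible and $|x|^2=o(\phi)$ at infinity;*

*(b) $d=1$, $a>1$ and $\phi=\langle x\rangle^k$ with $2<k<2+\gamma_1$.*

*Then there are $\delta_1,C>0$ such that*

$$[w-\tilde w]_\phi\le C\,[\mathcal E_w-\mathcal E_{\tilde w}]_\phi\qquad\text{for all }w,\tilde w\in\mathcal W_{\delta_1}.$$

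The proof is in Appendix B. No normalization of $w$ or $\tilde w$ is required. Together with Lemma 1 and (1), the proposition gives the uniqueness asserted in §3.2.

*Proof of Theorem 2.* Write $\rho=e^{-V}$ and $\rho'=e^{-V'}$. Uniformly on $\mathcal P_\delta$, normalization and the derivative bounds give

$$|V|\le C\langle x\rangle^2,\qquad\rho\ge ce^{-(a^3+2\delta)|x|^2/2},\qquad\nu_\rho\le Ce^{-(a-C\delta)|x|^2/2}.$$

The first two bounds imply

$$|V-V'|\le C\min\big\{t\,e^{(a^3+2\delta)|x|^2/2},\ \langle x\rangle^2\big\}. \tag{4}$$

Fix a weight $\phi$ as in Proposition 2 and take $\delta$ small. For a Gaussian weight we have $\theta<a^3<a$, so in all cases $\int\phi\,d\nu_\rho\le C$. Therefore

$$\mathrm{TV}(\nu_\rho,\nu_{\rho'})\le\int|w_\rho-w_{\rho'}|\,(\nu_\rho+\nu_{\rho'})\le C[V-V']_\phi.$$

If $\sigma<1$, take $\phi=\langle x\rangle^k$ with $k$ slightly below $2+\gamma_d$. Use the first bound in (4) where $|x|^2\le\log(1/t)/(2a^3)$ and the second elsewhere. This gives $[V-V']_k\le C\sqrt t+C(\log(1/t))^{-(k-2)/2}$.

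If $\sigma>1$, take $\phi=e^{\theta|x|^2/2}$ with $\theta=(1-\eta/2)a^3$. Bound the minimum in (4) by the geometric mean with exponents $1-\eta$ and $\eta$. For small $\delta$, this gives $[V-V']_\phi\le Ct^{1-\eta}$. ∎

## 4 Estimating the Gibbs Factor from Samples

Given $n$ independent samples from $\rho$, define the minimax risk

$$\mathcal R_n(\delta)=\inf_{\hat\nu}\ \sup_{\rho\in\mathcal P_\delta}\ \mathbb E\,\mathrm{TV}(\hat\nu,\nu_\rho).$$

The infimum is over all estimators, with no computational restriction.

**Theorem 3.** *Let $d\ge1$ and $\eta>0$. The following hold for all large $n$.*

1. *If $\sigma<1$ and $0<\delta\le\delta_*$, then $\mathcal R_n(\delta)\ge c\,(\log n)^{-\gamma_d/2-\eta}$.*
2. *If $\sigma<1$ and $\delta$ is small enough in terms of $\sigma,d,\eta$, then $\mathcal R_n(\delta)\le C(\log n)^{-\gamma_d/2+\eta}$.*
3. *If $\sigma>1$ and $\delta$ is small enough in terms of $\sigma,d,\eta$, then $\mathcal R_n(\delta)\le Cn^{-2/(d+4)+\eta}$.*

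*Proof.* For part 1 we use Le Cam's two-point argument (see Tsybakov, 2009). Apply Theorem 1 with $R^2$ a large multiple of $\log n$, so that $\mathrm{TV}(\rho_0^{\otimes n},\rho_R^{\otimes n})\le1/2$. Every estimator satisfies

$$\mathrm{TV}(\hat\nu,\nu_{\rho_0})+\mathrm{TV}(\hat\nu,\nu_{\rho_R})\ge cR^{-\gamma_d-\eta}.$$

Integrate this against the minimum of the two product densities, which has mass at least $1/2$.

For parts 2 and 3, note that densities in $\mathcal P_\delta$ have uniformly bounded derivatives up to order two. On such a class, a kernel density estimator has expected sup-norm error $O((\log n/n)^{2/(d+4)})$ (see Giné and Guillou, 2002, for the stochastic term).

Fix a countable subset of $\mathcal P_\delta$ that is dense in sup norm. Let $\hat\rho$ be its first element that minimizes the distance to the kernel estimator up to $1/n$. Then $\hat\rho$ achieves the same rate. Set $\hat\nu=\nu_{\hat\rho}$ and apply Theorem 2. Part 2 follows from Markov's inequality at level $n^{-1/(d+4)}$, and part 3 from Jensen's inequality. ∎

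**The threshold.** Every neighborhood $\mathcal P_\delta$ with $\sigma=1$ contains one with $\sigma<1$. So a polynomial rate is possible on some $\mathcal P_\delta$ if and only if $\sigma>1$.

**The transport map.** The lower bound in part 1 also holds for estimating $\nabla w_\rho$ in $L^2(\mathcal N(0,\sigma^2I))$. See the end of Appendix C.

## 5 Conclusion

Near an isotropic Gaussian, the statistical difficulty of the conjugate moment factorization depends on the units of the data. Below unit variance, worst-case accuracy $\varepsilon$ requires at least $\exp(\varepsilon^{-2/\gamma_d+o(1)})$ samples, although the data are strongly log-concave and the regular potential is unique. Above unit variance, polynomially many samples suffice in a small neighborhood. This suggests dilating the data before fitting the model.

Our upper bounds are local, and we do not claim that the polynomial exponent in Theorem 3 is optimal.

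## References

- C. E. Avellar and J. K. Hale. On the zeros of exponential polynomials. *J. Math. Anal. Appl.* 73, 1980.
- G. Bonnet and Y. A. Rubinstein. Quantitative stability and numerical resolution of the moment measure problem. arXiv:2604.09914, 2026.
- Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44, 1991.
- L. A. Caffarelli. Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation. *Ann. of Math.* 131, 1990.
- L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214, 2000.
- D. Cordero-Erausquin and B. Klartag. Moment measures. *J. Funct. Anal.* 268, 2015.
- A. Delalande and S. Farinelli. Regularized moment measures. arXiv:2506.13218, 2025.
- D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.
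- E. Giné and A. Guillou. Rates of strong uniform consistency for multivariate kernel density estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 38, 2002.
- J.-C. Hütter and P. Rigollet. Minimax estimation of smooth optimal transport maps. *Ann. Statist.* 49, 2021.
- T. Kato and J. B. McLeod. The functional-differential equation $y'(x)=ay(\lambda x)+by(x)$. *Bull. Amer. Math. Soc.* 77, 1971.
- B. Klartag. Logarithmically-concave moment measures I. *Geometric Aspects of Functional Analysis*, 2014.
- R. B. Lockhart and R. C. McOwen. Elliptic differential operators on noncompact manifolds. *Ann. Scuola Norm. Sup. Pisa* 12, 1985.
- J. M. Machado and J. P. G. Ramos. Quantitative stability for the Brascamp–Lieb inequality and moment measures. arXiv:2511.22636, 2025.
- F. Santambrogio. Dealing with moment measures via entropy and optimal transport. *J. Funct. Anal.* 271, 2016.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
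- N. Vesseron, L. Béthune and M. Cuturi. Sample and map from a single convex potential: generation using conjugate moment measures. arXiv:2503.10576, 2025.

## A Proof of Lemma 1

We combine the fixed-point strategy of Vesseron et al. with the contraction theorem. For related Hessian bounds on classical moment potentials, see Klartag (2014).

**Hessian bounds.** Let $\kappa$ and $\Lambda$ be the best lower and upper Hessian bounds of a regular potential. The contraction theorem, applied to $\nabla w$ and its inverse, gives $\Lambda^2\kappa\le\beta$ and $\kappa^2\Lambda\ge\alpha$. Hence $\Lambda^3\le\beta^2/\alpha$ and $\kappa^3\ge\alpha^2/\beta$.

**Existence.** Now set $\kappa=(\alpha^2/\beta)^{1/3}$ and $\Lambda=(\beta^2/\alpha)^{1/3}$. Let $\mathcal K$ consist of the $C^{1,1}$ functions $v$ with $v(0)=0$, $\nabla v(0)=0$ and $\kappa I\preceq D^2v\preceq\Lambda I$. This set is convex and compact in $C^1_{\rm loc}$.

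For $v\in\mathcal K$, let $\varphi$ be the Brenier potential from $\rho$ to $e^{-v}/\int e^{-v}$, with $\varphi(0)=0$. Since $\beta/\kappa=\Lambda^2$ and $\alpha/\Lambda=\kappa^2$, we have $\kappa I\preceq D^2\varphi\preceq\Lambda I$. Let $r$ be the unique solution of $\nabla\varphi(r)+r=0$, and set

$$\Psi(v)(x)=\varphi(x+r)-\varphi(r)+r\cdot x.$$

Then $\Psi$ maps $\mathcal K$ into itself.

The maps $\nabla\varphi$ are uniformly Lipschitz and have bounded $\rho$-means, so the functions $\varphi$ form a precompact family in $C^1_{\rm loc}$. When $v_n\to v$, uniqueness of Brenier maps identifies every limit point of the $\varphi_n$. Thus $\Psi$ is continuous.

The Schauder–Tychonoff theorem gives a fixed point $v$. The normalized function $w=v(\cdot-r)+\text{const}$ satisfies $\nabla w=\nabla\varphi+r$, so $\nabla w\,\sharp\,\rho=e^{-w}$. Its gradient is bi-Lipschitz, so it solves $\det D^2w=e^{w\circ\nabla w-V}$ in the Alexandrov sense. Interior regularity gives $w\in C^2$. If $\rho$ is even, restrict $\mathcal K$ to even functions, for which $r=0$.

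**The class $\mathcal P_\delta$.** The Hessian bounds give $D^2w=aI+O(\delta)$. Put $q=\nabla w(0)$, and let $m_\rho,m_\nu$ be the means of $\rho$ and $\nu=e^{-w}$. We have $\int|x|\,d\rho\le C$ and $\int|y|\,d\nu\le|q|+C$. The identities $\int\nabla V\,d\rho=0$, $\int\nabla w\,d\rho=m_\nu$ and $\int\nabla w\,d\nu=0$ give, in turn,

$$m_\rho=O(\delta),\qquad m_\nu=q+O(\delta),\qquad q+am_\nu=O(\delta(1+|q|)).$$

Hence $q=O(\delta)$. ∎

## B Proof of Proposition 2

We combine an estimate at infinity with a Liouville theorem, as is usual for elliptic operators in weighted spaces (compare Lockhart and McOwen, 1985).

### B.1 Admissible weights

For an operator of the form (2), put

$$\mathcal L^-\phi=-\operatorname{tr}(MD^2\phi)+b\cdot\nabla\phi-\phi\circ T.$$

Suppose $|h|/\phi$ attains a maximum $\lambda>0$ at $x_0$. After a change of sign, $h-\lambda\phi$ has a maximum at $x_0$, and $h\circ T\ge-\lambda\,\phi\circ T$. Therefore

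$$|\mathcal Lh(x_0)|\ge\lambda\,\mathcal L^-\phi(x_0). \tag{5}$$

If $\phi$ is admissible, there are $c,r>0$ such that, uniformly for small $\delta$ in (3),

$$\mathcal L^-\phi\ge c\phi\qquad\text{on }\{|x|\ge r\}. \tag{6}$$

Indeed, for $\phi=\langle x\rangle^k$ we have $\mathcal L^-\phi/\phi\ge a^2k-a^k-C\delta-o(1)$ as $|x|\to\infty$. For the Gaussian weight, $|T(x)|\le|x|$ at large $x$, and there $\mathcal L^-\phi/\phi\ge(\theta a^2-\theta^2/a-C\delta)|x|^2-C$.

**Lemma 2.** *If $\phi$ is admissible, $h\in C^2$, $[h]_\phi<\infty$ and $\mathcal L_*h=0$, then $h=0$.*

*Proof.* Elliptic regularity shows that $h$ is smooth.

*Step 1: reducing the growth.* Choose an admissible $\phi_1$ with $\phi=o(\phi_1)$, and let $\psi$ be any admissible weight. If $h\neq0$, then for $\epsilon>0$ the ratio $|h|/(\psi+\epsilon\phi_1)$ attains a positive maximum. By (5) and (6), it does so in a ball $B_r$ independent of $\epsilon$. Letting $\epsilon\to0$ gives $|h|\le\psi\sup_{B_r}|h|$.

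Thus $[h]_k<\infty$ for some $k\in(0,1)$ if $a>1$, and for $k=2$ if $a\le1$.

*Step 2: derivatives.* Let $L=a^{-1}\Delta-a^2x\cdot\nabla$, and let $P_t$ be its Ornstein–Uhlenbeck semigroup. Mehler's formula gives $[\nabla P_tF]_k\le Ct^{-1/2}[F]_k$ for $0<t\le1$. If $u$ and $Lu$ have polynomial growth, Dynkin's formula gives $u=P_1u-\int_0^1P_tLu\,dt$. Hence

$$[\nabla u]_k\le C([u]_k+[Lu]_k).$$

Every partial derivative $u$ of $h$ of order $m$ satisfies

$$-Lu+ma^2u+a^mu(a\,\cdot)=0.$$

By induction on $m$, all these derivatives satisfy $[u]_k<\infty$.

*Step 3: a global barrier.* Let $\psi=(J+|x|^2)^{j/2}$. Take $(m,j)=(1,1)$ if $a>1$, and $(m,j)=(2,3)$ if $a\le1$. With $t=|x|^2/(J+|x|^2)$,

$$\frac{-L\psi+ma^2\psi-a^m\psi(a\,\cdot)}{\psi}\ge a^2(jt+m)-a^m\big(1+(a^2-1)t\big)^{j/2}-\frac CJ.$$

For large $J$, the right side is positive on $[0,1]$. This is immediate when $a\le1$. When $a>1$, it follows from $a^2(1+t)^2>1+(a^2-1)t$.

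Since $j>k$, the ratio $|u|/\psi$ tends to zero at infinity. The argument for (5) shows that it has no positive maximum. So all derivatives of order $m$ vanish, and $h=c+q\cdot x$. Finally, $\mathcal L_*h=c+(a+a^2)q\cdot x$, so $h=0$. ∎

*Proof of case (a).* If the estimate fails, there are operators $\mathcal L_n$ satisfying (3) with $\delta_n\to0$, and $C^2$ functions $h_n$ of at most quadratic growth, such that

$$[h_n]_\phi=1,\qquad[\mathcal L_nh_n]_\phi\to0.$$

The ratio $|h_n|/\phi$ attains its maximum. By (5) and (6), it does so in $B_r$ for large $n$.

The functions $h_n$ and $\mathcal L_nh_n-h_n\circ T_n$ are locally uniformly bounded. The Krylov–Safonov estimate (Gilbarg and Trudinger, 2001, Corollary 9.24) therefore bounds $h_n$ locally in a Hölder norm. A subsequence converges locally uniformly to a locally Hölder function $h\ne0$ with $[h]_\phi\le1$.

The limit is a viscosity solution of $Lh=h(a\,\cdot)$. The right side is locally Hölder, so $h$ is a classical solution. This contradicts Lemma 2. ∎

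### B.2 The larger range in dimension one

Let $a>1$ and $p(s)=a^s+a^2s$, so that $p(z+2)=a^2(a^z+z+2)$.

**Zeros of $p$.** By Hadamard's factorization theorem, $p$ has infinitely many zeros. Each satisfies $|s|=a^{\operatorname{Re}s-2}$, so only finitely many lie in any left half-plane.

If $1\le\operatorname{Re}s\le2+\gamma_2$, then $|a^s|\le a^2\operatorname{Re}s\le a^2|s|$. A zero in this strip would have to be real, but $p$ is positive on the positive axis. Therefore $\gamma_1$ is well defined, $\gamma_1>\gamma_2$, and $p$ has no zero with $1<\operatorname{Re}s<2+\gamma_1$.

**The first-order equation.** Fix $k\in(2,2+\gamma_1)$ and write $\mathcal FH(x)=H(ax)+a^2xH'(x)$. We claim that if $H\in C^1(0,\infty)$ and $|H|+|xH'|\le Cx^k$, then

$$\sup_{x>0}x^{-j}|H|\le C_j\sup_{x>0}x^{-j}|\mathcal FH|,\qquad1<j<2+\gamma_1. \tag{7}$$

To prove this, define

$$G(t)=a^{-2}\mathbf 1_{t>0}+\frac1{2\pi i}\int_{\operatorname{Re}s=j}e^{st}\Big(\frac1{p(s)}-\frac1{a^2s}\Big)ds.$$

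The bracket is holomorphic and $O(|s|^{-2})$ on closed substrips. So $G$ is independent of $j$ and satisfies $|G(t)|\le C_je^{jt}$. Varying $j$ shows that $\int|G|e^{-jt}dt<\infty$. The bilateral Laplace transform of $G$ is $1/p$. It follows that

$$H(x)=\int_{\mathbb R}G(t)\,\mathcal FH(xe^{-t})\,dt.$$

This holds first for compactly supported $H$, by the Mellin transform. It extends to general $H$ by cutting off in $\log x$ and using dominated convergence. This proves (7).

**Restoring the second derivative.** Let $X$ be the space of $h\in C^2(\mathbb R)$ with

$$\|h\|_X:=[h]_k+[h']_{k-1}+[h'']_k<\infty.$$

For $h\in X$, put $f=\mathcal L_*h$. An integrating factor gives, for $x\ge0$,

$$h'(x)=a\int_x^\infty e^{a^3(x^2-y^2)/2}\big(f(y)-h(ay)\big)\,dy.$$

The symmetric formula holds for $x\le0$. Together with the equation, they yield

$$[h']_{j-1}+[h'']_j\le C_j([h]_j+[f]_j),\qquad j\ge1. \tag{8}$$

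Let $\omega_0$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Set $H=\omega_0\cdot\big(h-h'/(a^3x)\big)$. For $x\ge2$,

$$\mathcal FH(x)=f(x)+\frac{h'(x)}{ax}-\frac{h'(ax)}{a^4x}.$$

For $x\le1/a$, $\mathcal FH$ vanishes. On $[1/a,2]$, it is bounded by a multiple of $\|h\|_{C^2[0,2a]}$.

Apply (7) to $H$, bound the terms other than $f$ by (8) with index $j+2$, and repeat on the negative axis. We obtain

$$[h]_j\le C_j([f]_j+[h]_{j+2}),\qquad2\le j\le k. \tag{9}$$

*Proof of case (b).* If $h\in X$ and $\mathcal L_*h=0$, repeated use of (9) gives $[h]_2<\infty$. Lemma 2 then gives $h=0$.

Next suppose that $h_n\in X$, $[h_n]_k=1$ and $[\mathcal L_*h_n]_k\to0$. By (8) and the equation, a subsequence converges in $C^2_{\rm loc}$ to an element of $X$ annihilated by $\mathcal L_*$, hence to zero. It follows that $[h_n]_{k+2}\to0$, contradicting (9). Using (8) once more, we conclude that

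$$\|h\|_X\le C[\mathcal L_*h]_k\qquad(h\in X).$$

By (3) and the mean value theorem, $[(\mathcal L-\mathcal L_*)h]_k\le C\delta\|h\|_X$. Take $h=w-\tilde w\in X$ and absorb this term for small $\delta$. ∎

## C Proof of Theorem 1

It suffices to treat $d\in\{1,2\}$. For larger $d$, multiply the planar examples by $\mathcal N(0,\sigma^2I_{d-2})$, since regular potentials add under products.

Put $k=2+\gamma_d$ and assume $\eta<\min(\frac12,\gamma_d)$. We prove the theorem with $13\eta$ in place of $\eta$. We first solve the first-order part of the linearized equation, then cut the solution off at radius $R$ and compare it with an exact potential.

### C.1 Solutions of the first-order equation

For a positive diagonal matrix $A$ and a multi-index $m$, write

$$\mathcal F_Au=u(Ax)+A^2x\cdot\nabla u,\qquad\vartheta^m=\prod_i(x_i\partial_i)^{m_i},\qquad\underline x=\min_ix_i.$$

The operators $\vartheta^m$ commute with $\mathcal F_A$.

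**Lemma 3.** *There are diagonal matrices $A$ arbitrarily close to $aI$ with the following property. For large $R$, there are smooth real functions $u_R$ on $(0,\infty)^d$ such that $\mathcal F_Au_R=0$ and, for $|m|\le3$:*

*(i) $|\vartheta^mu_R|\le C|x|^{k+\eta-1}\underline x$ when $\underline x\ge1$;*

*(ii) $|\vartheta^mu_R|\le CR^{6\eta}|x|^{k-2}\underline x^2$ when $\underline x\ge1$ and $|x|\le2R$;*

*(iii) $u_R\to u_\infty$ locally uniformly, and $u_\infty/\langle x\rangle^{k-\eta}$ is unbounded above and below on $\{\underline x>2\}$.*

*Proof.* For $d=1$, take $A=a$ and $u_R=\operatorname{Re}x^s$, where $p(s)=0$ and $\operatorname{Re}s=k$. This zero is not real, which gives (iii).

For $d=2$, take $A=\operatorname{diag}(a_1,a_2)$ with $a_1=ae^\tau$ and $a_2=ae^{-\tau}$. Set $K=\sqrt{2/\eta}$. We fix $\tau>0$ small, independently of $R$.

*Reversing the sign.* Consider the linear system

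$$\xi_1\log a_1+\xi_2\log a_2=\pi,\qquad a_1^2\xi_1+a_2^2\xi_2=0.$$

Its determinant is $2a^2(\tau\cosh2\tau-\log a\,\sinh2\tau)$. This is analytic in $\tau$ and not identically zero, so it is nonzero for small $\tau>0$. The solution has $\xi_1+\xi_2\ne0$, because $a_1\ne a_2$. The function $\Xi(x)=\cos(\xi_1\log x_1+\xi_2\log x_2)$ satisfies

$$\Xi(Ax)=-\Xi(x),\qquad A^2x\cdot\nabla\Xi=0.$$

*A family of solutions.* Let $U_z=(x_1x_2)^{S/2}(x_1/x_2)^z$. Then $\mathcal F_A(\Xi U_z)=0$ provided that

$$a^Se^{2\tau z}=a^2(S\cosh2\tau+2z\sinh2\tau).$$

At $\tau=0$, this equation has the simple root $S=k$. For small $\tau$, the implicit function theorem gives a solution $S(z)$ that is holomorphic near $\{|z|\le K+2\}$ and satisfies

$$|S(z)-k|\le\eta/2,\qquad S(\bar z)=\overline{S(z)}.$$

*Localizing away from the axes.* A single $U_z$ may have too large a Hessian near an axis, so we average. With $N=\eta\log R$, define the real function

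$$u_R=\Xi\,\sqrt{N/\pi}\int_{-K}^Ke^{-Nt^2}U_{it}\,dt.$$

The derivatives $\vartheta^m\Xi$ are bounded. Applying $\vartheta^m$ to $U_z$ multiplies it by a bounded holomorphic function of $z$. So the following estimates apply equally to all $|m|\le3$.

For $\underline x\ge1$,

$$|U_{it}|\le(|x|\,\underline x)^{(k+\eta)/2}\le|x|^{k+\eta-1}\underline x.$$

This proves (i).

For (ii), suppose $1\le x_2\le x_1\le2R$. View the integral as that of $e^{Nz^2}U_z$ along $[-iK,iK]$. Replace this segment by the other three sides of the rectangle whose left side lies on $\operatorname{Re}z=-2$.

- On the left side, the integrand has modulus at most $R^{4\eta}x_1^{k+\eta}(x_2/x_1)^2$.
- On the horizontal sides, it has modulus at most $R^{4\eta}e^{-NK^2}x_1^{k+\eta}$, and $e^{-NK^2}=R^{-2}\le4(x_2/x_1)^2$.

Since $\sqrt N\,x_1^\eta\le CR^{2\eta}$, this gives (ii). If $x_1\le x_2$, move the contour to $\operatorname{Re}z=2$ instead.

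Finally, $u_R$ converges locally uniformly to $u_\infty=\Xi U_0$. On the diagonal,

$$u_\infty(t,t)=t^{S(0)}\cos\big((\xi_1+\xi_2)\log t\big),$$

and $S(0)>k-\eta$. This proves (iii). ∎

### C.2 The two distributions

Shrinking $\delta$ only strengthens the theorem. So we may assume that all regular potentials of $\mathcal P_\delta$ lie in the class $\mathcal W_{\delta_1}$ that Proposition 2 provides for the weight $\langle x\rangle^{k-\eta}$.

Let $\rho_0=e^{-V_0}=\mathcal N(0,A^{-3})$, with potential $w_0=\frac12x\cdot Ax+\text{const}$. Choose $A$ in Lemma 3 so close to $aI$ that

$$I\preceq A\preceq2aI,\qquad\rho_0\in\mathcal P_{\delta/2},\qquad w_0\in\mathcal W_{\delta_1/2}.$$

With $\omega_0$ as in §B.2, let $\omega(x)=\prod_i\omega_0(x_i)$ and $\chi(x)=1-\omega_0(|x|/R)$. All derivatives $\vartheta^m\omega$ and $\vartheta^m\chi$ are bounded uniformly in $R$. Define

$$H=\omega\chi u_R,\qquad f=\omega\,\mathcal F_A(\chi u_R),\qquad\varepsilon=R^{-\gamma_d-13\eta},$$

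and extend $H$ and $f$ by zero to smooth functions on $\mathbb R^d$.

Since $\mathcal F_Au_R=0$, the function $f$ is supported in $\{R/(2a)\le|x|\le2R\}$. On the positive orthant, any smooth $F$ satisfies $|D^jF|\le C\underline x^{-j}\max_{|m|\le j}|\vartheta^mF|$. So (ii) gives

$$|D^jH|+|D^jf|\le CR^{6\eta}|x|^{k-j}\,\mathbf 1_{|x|\le2R},\qquad j=0,1,2. \tag{10}$$

In particular, $\varepsilon(|D^2H|+|D^2f|)\le CR^{-7\eta}$.

Set $\rho_R=e^{-V_R}$ with $V_R=V_0+\varepsilon f+c_R$, where $c_R$ is the normalizing constant. For large $R$, we have $\rho_R\in\mathcal P_\delta$. The function $\varepsilon f$ vanishes on $\{|x|\le R/(2a)\}$ and is bounded in modulus by $CR^{-7\eta}|x|^2$. Gaussian tail bounds therefore give

$$|c_R|+\mathrm{TV}(\rho_0,\rho_R)+\|\rho_0-\rho_R\|_\infty\le Ce^{-cR^2}. \tag{11}$$

### C.3 Separating the Gibbs factors

Let $\tilde w=w_0+\varepsilon H$, which belongs to $\mathcal W_{\delta_1}$ for large $R$. Expanding the definition of $\mathcal E_{\tilde w}$ gives

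$$\mathcal E_{\tilde w}=V_0+\varepsilon f+\varepsilon g+Q,$$

where

$$g=\big(\omega(Ax)-\omega(x)\big)(\chi u_R)(Ax)+(A^2x\cdot\nabla\omega)\,\chi u_R-\operatorname{tr}(A^{-1}D^2H),$$

$$\begin{aligned}
Q={}&\tfrac12\varepsilon^2\,\nabla H\cdot A\nabla H+\varepsilon\big(H(Ax+\varepsilon\nabla H)-H(Ax)\big)\\
&+\varepsilon\operatorname{tr}(A^{-1}D^2H)-\log\det(I+\varepsilon A^{-1}D^2H).
\end{aligned}$$

**The linear error.** The first two terms of $g$ vanish unless $\underline x\le2$, and they evaluate $u_R$ only at points whose coordinates are all at least $1$. By (i), they are $O(\langle x\rangle^{k+\eta-1})$. Also by (i), $|D^2H|\le C|x|^{k+\eta-1}/\underline x$ on the support of $H$, where $\underline x\geq1$. Since $\eta\le\frac12$, we obtain $[g]_{k-\eta}\le C$.

**The nonlinear error.** By (10), $\varepsilon|\nabla H(x)|\le|x|$ for large $R$. Taylor's formula and (10) then give

$$|Q|\le C\varepsilon^2R^{12\eta}\langle x\rangle^{2k-2}\,\mathbf 1_{|x|\le2R}.$$

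Therefore $[Q]_{k-\eta}\le C\varepsilon^2R^{k-2+13\eta}=C\varepsilon$.

**Comparison with the exact potential.** Let $w_R$ be the regular potential of $\rho_R$, so that $\mathcal E_{w_R}=V_R$. The two error bounds and (11) give $[\mathcal E_{w_R}-\mathcal E_{\tilde w}]_{k-\eta}\le C\varepsilon$. By Proposition 2,

$$|w_R-w_0-\varepsilon H|\le C_1\varepsilon\langle x\rangle^{k-\eta},$$

with $C_1$ independent of $R$.

By (iii), there are fixed closed balls $B_+,B_-\subset\{\underline x>2\}$ on which $\pm u_\infty\ge(C_1+2)\langle x\rangle^{k-\eta}$. On these balls, $H=u_R$ for large $R$, and $u_R\to u_\infty$ uniformly. Hence, for large $R$,

$$\pm(w_R-w_0)\ge\varepsilon\qquad\text{on }B_\pm. \tag{12}$$

It follows that

$$\mathrm{TV}(\nu_{\rho_0},\nu_{\rho_R})\ge(1-e^{-\varepsilon})\,\nu_{\rho_0}(B_+)\ge cR^{-\gamma_d-13\eta}.$$

Together with (11), this proves Theorem 1. ∎

Finally, apply the Poincaré inequality on a fixed ball containing $B_+\cup B_-$. By (12), $\|\nabla w_R-\nabla w_0\|_{L^2(\mathcal N(0,\sigma^2I))}\ge c\varepsilon$. The two-point argument of §4 then gives the stated lower bound for the transport map.
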